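# On Tight Instance-Dependent Lower Bounds for PAC Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many arm pulls are needed to find an $\varepsilon$-optimal arm with probability $1-\delta$ in a Bernoulli bandit. We determine the best possible instance-dependent lower bound, up to universal constants, for every vector of means, every $\varepsilon\in(0,1)$, and every $\delta\le 1/4$. This is done both for a fixed labeling of the arms and for the average over labelings. The result exceeds the gap-based bound of Truong and Scarlett, the divergence-based bound of Kaufmann et al., and the characteristic-time approximation by unbounded factors on suitable instances. It also extends the recent gap-entropy theorem to the PAC setting when the means stay away from one. In general, that extension requires an additional search cost, which we identify with no logarithmic loss.

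**Keywords:** multi-armed bandits; best-arm identification; PAC learning; instance-dependent lower bounds; gap entropy

## 1. Introduction

In best-arm identification, an agent samples the arms of a multi-armed bandit in order to find one with a high mean reward. The probably approximately correct (PAC) version of the problem [1] asks for an arm within $\varepsilon$ of the best, with probability at least $1-\delta$. With $M$ arms, its worst-case sample complexity is of order $M\varepsilon^{-2}\log\frac1\delta$ [1,2], but many instances are much easier.

Instance-dependent lower bounds limit how much easier an instance can be. For Bernoulli rewards, Mannor and Tsitsiklis [2] gave a gap-based bound, and Kaufmann et al. [3] gave a stronger divergence-based bound. Truong and Scarlett [4] refined the first approach so that it matches the second in many cases. The limit $\delta\to0$ on a fixed instance was settled in [5,6]. For exact identification ($\varepsilon=0$) with Gaussian rewards, the complexity at moderate $\delta$ was conjectured in [7], bounded in [8], and recently determined in [9,10]. To our knowledge, no corresponding characterization has been given for $\varepsilon>0$, where several answers may be correct.

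In this paper, we provide such a characterization for all Bernoulli instances. It strengthens the main theorem of [4], removes its assumption on $\varepsilon$, and is matched by PAC algorithms on every instance. Section 2 states the earlier bounds and ours, and Section 3 gives the proof, with the longer arguments placed in the appendices.

## 2. Overview of Results

### 2.1. Problem Setup

The model is as follows:

- There are $M\ge2$ arms. The $s$-th pull of arm $l$ gives a reward $X_l^{(s)}\sim\mathrm{Bernoulli}(p_l)$, and all rewards are independent.
- The instance $\mathbf p\in[0,1]^M$ under study is indexed so that $p_1\ge\dots\ge p_M$, with ties allowed. We write $p_*=p_1$, $\Delta_l=p_*-p_l$, and $u_*=p_*+\varepsilon$. Arm $l$ is $\varepsilon$-optimal if $p_l>p_*-\varepsilon$.
- An algorithm pulls arms adaptively and may be randomized. It stops after $T$ pulls, of which $T_l$ are on arm $l$, and outputs an arm $\hat l$.
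- An algorithm is $(\varepsilon,\delta)$-PAC if, on every instance in $[0,1]^M$, sorted or not, it stops with an $\varepsilon$-optimal arm with probability at least $1-\delta$.

The best possible lower bounds at $\mathbf p$ are

$$
V(\mathbf p):=\inf\mathbb E_{\mathbf p}[T],\qquad \overline V(\mathbf p):=\inf\frac1{M!}\sum_{\sigma}\mathbb E_{\sigma\mathbf p}[T],\tag{1}
$$

where the infima are over $(\varepsilon,\delta)$-PAC algorithms and $\sigma$ ranges over relabelings of the arms. The first quantity is the one bounded in [2–4]. The second, used in [7–10], gives no credit for guessing which label is best.

We use natural logarithms, and write $L=\log\frac1\delta$ and $a\wedge b=\min\{a,b\}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants only. With $\mathrm{KL}$ denoting the binary divergence, and with $1/0=\infty$ and $1/\infty=0$, let

$$
\tau(p,q):=\frac{L}{\mathrm{KL}(p,q)}+\frac1{|p-q|}.\tag{2}
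$$

The *class* of a number $g>0$ is the integer $k(g)$ with $2^{-k(g)-1}<g\le2^{-k(g)}$. For a finite list $\mathbf g=(g_j)$ of positive numbers, let $H_k=\sum_{j:k(g_j)=k}g_j^{-2}$ and $H=\sum_kH_k$, and define

$$
\mathrm{Ent}:=\sum_{k:H_k>0}\frac{H_k}{H}\log\frac H{H_k},\qquad \mathcal E(\mathbf g):=H(1+\mathrm{Ent}).\tag{3}
$$

Here $\mathrm{Ent}$ is the gap entropy of Chen and Li [7]. For the empty list, $\mathcal E=0$.

### 2.2. Existing Lower Bounds

Let $\mathcal M$ be the set of $\varepsilon$-optimal arms. For $\delta\le0.15$ and $\varepsilon<\min\{p_*,1-p_*\}$, Kaufmann et al. [3] (Remark 5) proved that

$$
V(\mathbf p)\ge\Bigg[\frac{|\mathcal M|-1}{\mathrm{KL}(p_*-\varepsilon,u_*)}+\sum_{l\notin\mathcal M}\frac1{\mathrm{KL}(p_l,u_*)}\Bigg]\log\frac1{2.4\delta}.\tag{4}
$$

For positive means, $\varepsilon<1-p_*$, and $\delta<\delta_0<1/4$, Truong and Scarlett [4] (Theorem 1) proved that

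$$
V(\mathbf p)\ge c\,u_*(1-u_*)\Bigg[\frac{|\mathcal M|-1}{4\varepsilon^2}+\sum_{l\notin\mathcal M}\frac1{(\varepsilon+\Delta_l)^2}\Bigg]\log\frac{1+4\delta_0}{4\delta},\tag{5}
$$

with an explicit $c\le1/28$ depending on $\delta$ and $\delta_0$. Both arguments raise a single arm to mean $u_*$, and neither bound covers $u_*\ge1$.

Following Garivier and Kaufmann [5], Degenne and Koolen [6] identified a characteristic time $T^*_\varepsilon(\mathbf p)$ such that

$$
\liminf_{\delta\to0}V(\mathbf p)/L\ge T^*_\varepsilon(\mathbf p),\tag{6}
$$

together with an algorithm attaining it. This result is exact in the limit, but it is not uniform in the instance.

For $\varepsilon=0$, unit-variance Gaussian rewards, a unique best arm, and $\delta<0.1$, Aronow et al. [9] and Yao et al. [10] proved that

$$
\overline V\asymp H(L+\mathrm{Ent}),\tag{7}
$$

where $H$ and $\mathrm{Ent}$ are computed from $(\Delta_l)_{l\ge2}$.

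The cost of finding one of several good arms was studied by Katz-Samuels and Jamieson [11]. For Gaussian arms of which $m_0$ exceed a known threshold, Li and Cheung [12] determined this cost up to polylogarithmic factors. Their lower bound divides the search term by $\log^2(m_0+1)$ and assumes $\delta<\min\{10^{-8},1/(64m_0^2)\}$.

### 2.3. Our Result and Discussion

An output is correct if its mean exceeds some threshold $\theta$ and no other mean reaches $\theta+\varepsilon$. Our formula charges for finding an arm above $\theta$, for confirming it, and for ruling out the other arms at level $\theta+\varepsilon$.

The cost of confirmation is given by $\tau$. For $p_2<u<1$, the costs of ruling out arms at level $u$, with and without knowledge of the labels, are

$$
S(u):=\sum_{l=2}^M\tau(p_l,u),\qquad \overline S(u):=S(u)+u(1-u)\,\mathcal E\big((u-p_l)_{l\ge2}\big).\tag{8}
$$

Both are set to $0$ for $u\ge1$, and to $\infty$ for all remaining $u$. For a list $\mathbf q$ with entries below $u\le1$, let

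$$
G(\mathbf q,u):=\sum_j\frac1{u-q_j}+u(1-u)\,\mathcal E\big((u-q_j)_j\big).\tag{9}
$$

For $m\in[M]$ and $0<\theta<p_m$, the cost of a search aimed at the top $m$ arms is

$$
F(m,\theta):=\frac{p_m}{p_1+\dots+p_m}\,G\big((p_l\wedge\theta)_{l\in[M]},\,p_m\big).\tag{10}
$$

**Theorem 1.** *For all $M\ge2$, $\mathbf p\in[0,1]^M$, $\varepsilon\in(0,1)$, and $\delta\in(0,1/4]$, we have*

$$
V(\mathbf p)\asymp\Psi:=\min\Big\{S(\varepsilon),\ \inf_{0<\theta<p_1}\big[\tau(p_1,\theta)+S(\theta+\varepsilon)\big]\Big\},\tag{11}
$$

$$
\overline V(\mathbf p)\asymp\overline\Psi:=\min\Big\{\overline S(\varepsilon),\ \inf_{m\in[M],\ 0<\theta<p_m}\big[F(m,\theta)+\tau(p_m,\theta)+\overline S(\theta+\varepsilon)\big]\Big\}.\tag{12}
$$

The first entry of each minimum corresponds to $\theta=0$, where nothing needs to be found or confirmed. The next statement is in a form closer to (4), (5), and (7).

**Corollary 1.** *Let $\delta\le1/4$, and compute $H$ and $\mathrm{Ent}$ from $(\varepsilon+\Delta_l)_{l\ge2}$. If $u_*<1$, then*

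$$
V(\mathbf p)\gtrsim\sum_{l=2}^M\bigg[\frac L{\mathrm{KL}(p_l,u_*)}+\frac1{\varepsilon+\Delta_l}\bigg],\qquad\overline V(\mathbf p)\gtrsim\overline S(u_*).\tag{13}
$$

*If $u_*\le3/4$, then*

$$
V(\mathbf p)\asymp u_*HL,\qquad\overline V(\mathbf p)\asymp u_*H(L+\mathrm{Ent}).\tag{14}
$$

Up to a universal constant, (13) implies both (4) and (5). Moreover, (14) is the PAC counterpart of (7). In the range $u_*\le3/4$, averaging over labels therefore gains a factor $1+\mathrm{Ent}/L$ over (4) and (5), and this factor is unbounded [7].

The other terms in Theorem 1 matter even under the assumption $u_*<1$ of [4]. In the two examples below, $M\to\infty$, $\varepsilon=\frac12-\frac1M$, and $\theta_M=\frac12-M^{-1/3}$. In both, (6) and (11) with $\theta=\theta_M$ give $T^*_\varepsilon(\mathbf p)=O(M/\log M)$.

- **Divergences alone are insufficient.** Let all means equal $1/2$, and let $\delta=0.1$. Then (5) is $O(1)$, while (4) and $T_\varepsilon^*L$ are $O(M/\log M)$. In contrast, (11) and (13) give $V\asymp M$.

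- **The search term is necessary.** Let $p_1=\frac12$ and $p_l=\frac12-\Delta$ for $l\ge2$, where $\Delta=(\log M)^{-1/4}$, and let $\delta=1/M$. Then (4), (5), $T^*_\varepsilon L$, $\overline S(u_*)$, and $\tau(p_1,\theta_M)+\overline S(\theta_M+\varepsilon)$ are all $O(M)$, yet $\overline V\asymp M\sqrt{\log M}$. Indeed, $\theta\le\frac12-\Delta$ gives $\overline S(\theta+\varepsilon)\gtrsim M\log M/\log\log M$. A larger $\theta$ forces $m=1$ and $F(1,\theta)\gtrsim M/\Delta^2$, and $\theta_M$ attains this order.

When $u_*>1$, the choice $\theta=1-\varepsilon$ removes $S$ and $\overline S$ altogether. In particular, $V\lesssim\tau(p_*,1-\varepsilon)$ however many arms there are.

We have not optimized the universal constants, so the improvement is one of order. Also, as in the instance-wise results of [9,10], our matching algorithms are tuned to $\mathbf p$ while being PAC on all instances. This shows that the lower bounds cannot be improved beyond constants. We do not claim that one algorithm attains them on all instances at once.

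## 3. Proof of Theorem 1

The main work lies in the lower bounds. Appendix E describes which ideas are taken from earlier papers.

### Step 1: Symmetry and Preliminary Estimates

Fix an $(\varepsilon,\delta)$-PAC algorithm with $n:=\mathbb E_{\mathbf p}[T]<\infty$. Unmarked probabilities and expectations are under $\mathbf p$, and we write $N_j=\mathbb E[T_j]$ and $\pi_j=\mathbb P[\hat l=j]$. Note that $L>1$. By Wald's identity, the divergence between the laws of the stopped history under $\mathbf p$ and $\mathbf p'$ is $\sum_jN_j\mathrm{KL}(p_j,p_j')$.

We call an algorithm *symmetric* if it starts by relabeling the arms uniformly at random. Adding this step to any algorithm preserves the PAC property and turns its cost on $\mathbf p$ into the average in (1). Hence, it suffices to consider symmetric algorithms when bounding $\overline V$ from below.

**Lemma 1.** *Let $p\in[0,1]$, $q\in(0,1)$, and $g=|p-q|>0$. With $z$ ranging between $p$ and $q$,*

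$$
\frac{g^2}{2\max_zz(1-z)}\le\mathrm{KL}(p,q)\le\frac{g^2}{q(1-q)},\tag{15}
$$

$$
\mathrm{KL}\Big(\frac{p+q}2,q\Big)\ge\frac{\mathrm{KL}(p,q)}8,\qquad\max\Big\{\log\frac pq,\log\frac{1-p}{1-q}\Big\}\le1+\frac{\mathrm{KL}(p,q)}g.\tag{16}
$$

*In addition, deleting entries from a list does not increase $\mathcal E$, and:*

- *(E1) $\mathcal E(\mathbf g)\le\frac3{\min_jg_j}\sum_j\frac1{g_j}$.*
- *(E2) If $\kappa>0$ and $g_j'\ge\kappa g_j$ for all $j$, then $\mathcal E(\mathbf g')\le12\kappa^{-2}\mathcal E(\mathbf g)$.*
- *(E3) If $\mathbf g$ is the concatenation of lists $\mathbf g^i$, and $\rho_i>0$ with $\sum_i\rho_i\le1$, then $\mathcal E(\mathbf g)\le\sum_i\mathcal E(\mathbf g^i)\log\frac e{\rho_i}$.*

**Proof.** See Appendix A. □

The next lemma produces both entropy terms in (12). It uses symmetry but not correctness, and the probability $s$ in it may be arbitrarily small.

**Lemma 2.** *Consider a symmetric algorithm with $\mathbb E[T]<\infty$. Let $Y_j\ge0$ be obtained by applying a fixed function, the same for all $j$, to the sequence of rewards observed from arm $j$. Let $J\subseteq[M]$, $u\in(0,1)$, and $s>0$. Let $g_j,\alpha_j>0$ for $j\in J$, and set $g_{\max}=\max_{j\in J}g_j$. Suppose that every $j\in J$ satisfies $\mathbb P[g_jY_j\ge1]\ge s$ and*

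$$
\max\Big\{N_j\mathrm{KL}(p_j,u),\ \mathbb E\big[g_jY_j\mathbf 1\{g_jY_j\ge1\}\big],\ \mathbb P[g_{\max}Y_j\ge1]\Big\}\le\alpha_j.\tag{17}
$$

*Then $s\,\mathcal E\big((g_j)_{j\in J}\big)\lesssim\sum_{j\in J}\alpha_j/g_j^2$.*

**Proof.** See Appendix B. □

### Step 2: Bounding the Cost of Ruling Out Arms

If an algorithm cannot afford to confirm that its output exceeds $\theta$, then it must rule out the other arms at level $\theta+\varepsilon$. The following lemma makes this precise. Let $c_1=1/250$ and $c_0=c_1/50$.

**Lemma 3.** *Suppose that $0\le\theta\le x\le1$, $\mathbb P[p_{\hat l}>x]\le\frac1{50}$, and $n\le c_0\tau(x,\theta)$. Then $S(\theta+\varepsilon)\lesssim n$. If the algorithm is symmetric, then also $\overline S(\theta+\varepsilon)\lesssim n$.*

**Proof.** We may assume that $u:=\theta+\varepsilon<1$. Fix an arm $j$ with $\pi_j\le\frac12$. Let $t=c_1\tau(p_j,u)$ if $p_j<u$, and $t=\infty$ otherwise. We claim that

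$$
\mathbb P[T_j>t]\ge\tfrac1{50},\tag{18}
$$

which in particular forces $p_j<u$. If (18) fails, then Markov's inequality and a union bound show that the event

$$
A:=\{p_{\hat l}\le x,\ \hat l\ne j,\ T\le50n,\ T_j\le t\}
$$

has probability at least $0.44$. Here $p_{\hat l}$ always refers to the original means. Halt the algorithm just before any pull that would violate one of the two caps in $A$. This does not change the probability of $A$ on any instance.

Consider two modifications of the instance:

1. Lower to $\theta$ the mean of every arm $i\ne j$ with $p_i\in(\theta,x]$.
2. Raise the mean of arm $j$ to $u$, if $p_j<u$.

After both, the output on $A$ has mean at most $\theta$, while arm $j$ has mean at least $\theta+\varepsilon$. Thus $A$ then has probability at most $\delta$.

Discard any modification that changes nothing. Associate the pair $(a,b)=(x,\theta)$ with the first modification and $(a,b)=(p_j,u)$ with the second. Each affects at most $c_1\tau(a,b)$ pulls, and changes the law of each such pull by at most $|a-b|$ in total variation and $\mathrm{KL}(a,b)$ in divergence. There are two possibilities:

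- If $\tau(a,b)\le2/|a-b|$, then coupling shows that the modification changes the probability of $A$ by at most $2c_1$.
- Otherwise $\tau(a,b)\le2L/\mathrm{KL}(a,b)$, and the modification contributes at most $2c_1L$ to the divergence between histories.

Apply the modifications of the first kind, after which $A$ has probability at least $0.4$. Then apply the others. The data processing inequality gives $\mathrm{KL}(0.4,\delta)\le4c_1L<L/50$. However, $\delta\le1/4$ implies

$$
\mathrm{KL}(0.4,\delta)\ge\max\{2(0.15)^2,\ 0.4L-\log2\}\ge L/50,
$$

where the first entry is used for $L\le2$ and the second for $L>2$. This contradiction proves (18).

Let $J$ contain all arms except one that maximizes $\pi_j$. Then (18) holds throughout $J$, so $p_2<u$ and $N_j\ge c_0\tau(p_j,u)$ for $j\in J$. The sorted means in $J$ dominate $(p_2,\dots,p_M)$ entry by entry, and $\tau(\cdot,u)$ is increasing on $[0,u)$. Hence $n\ge c_0S(u)$.

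For a symmetric algorithm, apply Lemma 2 with $s=\frac1{50}$ and

$$
g_j=u-p_j,\qquad Y_j=\sqrt{\frac{T_j}{c_1u(1-u)}},\qquad\alpha_j=50\,\mathbb E[g_j^2Y_j^2].
$$

By (15) and (18), we have $\mathbb P[g_jY_j\ge1]\ge s$. In particular $\alpha_j\ge1$, and (17) follows using (15) again. Lemma 2 yields $u(1-u)\mathcal E((g_j)_{j\in J})\lesssim n$. By (E2) with $\kappa=1$, the same bound holds for the list $(u-p_l)_{l\ge2}$. □

### Step 3: Bounding the Cost of Finding a Good Arm

Our main technical result shows that a symmetric algorithm must pay the search cost for some single value of $m$, even if its output is spread over arms of many different qualities.

**Proposition 1.** *Let $x$ be the mean of some arm, and let $0<\theta<x$. If a symmetric algorithm has $\mathbb E[T]=n<\infty$ and $\mathbb P[p_{\hat l}\ge x]\ge\frac1{50}$, then there is an $m$ with $p_m\ge x$ such that*

$$
F(m,\theta)\lesssim n+\tau(x,\theta).\tag{19}
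$$

**Proof.** See Appendix C. □

### Step 4: Deducing the Sample Complexity

Let $x$ be the largest arm mean with $\mathbb P[p_{\hat l}\ge x]\ge\frac1{50}$, so that $\mathbb P[p_{\hat l}>x]<\frac1{50}$. If $n\le c_0\tau(x,0)$, then Lemma 3 gives $S(\varepsilon)\lesssim n$, and $\overline S(\varepsilon)\lesssim n$ in the symmetric case.

Otherwise $x>0$. The function $\tau(x,\cdot)$ is continuous on $[0,x)$ and diverges at $x$, so some $\theta\in(0,x)$ satisfies $n=c_0\tau(x,\theta)$. For this $\theta$,

$$
\tau(p_m,\theta)\le n/c_0\quad\text{whenever }p_m\ge x.\tag{20}
$$

Lemma 3 and (20) with $m=1$ give $\Psi\lesssim n$. For a symmetric algorithm, Lemma 3, Proposition 1, and (20) give $\overline\Psi\lesssim n$. Thus $V\gtrsim\Psi$ and $\overline V\gtrsim\overline\Psi$, and the following proposition completes the proof of Theorem 1.

**Proposition 2.** *Under the assumptions of Theorem 1, we have $V(\mathbf p)\lesssim\Psi$ and $\overline V(\mathbf p)\lesssim\overline\Psi$.*

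**Proof.** See Appendix D. □

**Proof of Corollary 1.** Lemma 3 with $x=\theta=p_*$ gives (13), and (15) then gives the lower bounds in (14).

For the upper bounds, let $g_l=\varepsilon+\Delta_l$ and $\theta=\max\{p_*-g_2/2,0\}$. Then $u=\theta+\varepsilon$ satisfies $u\le u_*$ and $u-p_l\ge g_l/2$ for $l\ge2$. By (15), $\tau(p,q)\le3Lu_*/(p-q)^2$ for $p\le u_*$ and $0<q\le u_*$. Hence $S(u)\lesssim u_*HL$, and (E2) gives $\overline S(u)\lesssim u_*H(L+\mathrm{Ent})$. This suffices if $\theta=0$.

If $\theta>0$, take $m=1$. We have $\tau(p_1,\theta)\lesssim u_*HL$. The gaps defining $F(1,\theta)$ are $g_2/2$ for arm 1 and $\max\{\Delta_l,g_2/2\}\ge g_l/3$ for $l\ge2$, and all are at most $u_*$. Therefore (E2) and (E3) give $F(1,\theta)\lesssim u_*H(1+\mathrm{Ent})$. □

## 4. Conclusion

We have determined the instance-dependent sample complexity of PAC best-arm identification with Bernoulli rewards, up to universal constants, with and without averaging over labels. It remains to find the least overhead with which a single algorithm can approach (12) on all instances. It would also be useful to obtain sharp constants, and to extend the search term to other reward families.

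## Appendix A. Proof of Lemma 1 (Elementary Estimates)

For (15) and (16), symmetry allows us to assume that $p>q$. With $z_t=q+tg$, Taylor's formula gives

$$
\mathrm{KL}(p,q)=g^2\int_0^1(1-t)\Big(\frac1{z_t}+\frac1{1-z_t}\Big)dt.
$$

This proves the lower bound in (15), and the upper bound follows from $\log z\le z-1$.

Replacing $p$ by $(p+q)/2$ divides $g^2$ by four and does not decrease $1/z_t$. Also, $\int_0^1\frac{1-t}{1-z_t}dt$ lies in $[\frac1{2(1-q)},\frac1{1-q}]$ for every $p>q$. These facts prove the first part of (16). The second part follows from $\mathrm{KL}(p,q)\ge g\log\frac pq-g$, which uses $p\ge g$ and $a\log\frac ab\ge a-b$.

For the remaining claims, Gibbs' inequality gives

$$
\mathcal E(\mathbf g)=\min_w\sum_jg_j^{-2}\log\frac e{w_{k(g_j)}},\tag{A1}
$$

where $w\ge0$ and $\sum_kw_k\le1$. The claim about deletion is immediate. For (E3), use $w=\sum_i\rho_iw^i$, where $w^i$ is optimal for $\mathbf g^i$.

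For (E1), let $g_0=\min_jg_j$, and use $w_k=2^{k-k(g_0)-1}$ for $k\le k(g_0)$. Then $w_{k(g_j)}\ge g_0/(4g_j)$, and $\log(4ez)\le3z$ for $z\ge1$.

For (E2), first let $\kappa=1$. Take $w$ optimal for $\mathbf g$, and set $w_k'=\frac13\sum_i2^{-|k-i|}w_i$. With $\rho=g_j/g_j'\le1$, we have $w'_{k(g_j')}\ge\rho\,w_{k(g_j)}/6$. Since $\rho^2\log(6/\rho)\le2$, each term of (A1) grows by a factor of at most three. For general $\kappa$, round $\kappa$ down to a power of two and use $\mathcal E(2^a\mathbf g)=4^{-a}\mathcal E(\mathbf g)$ for integers $a$. □

## Appendix B. Proof of Lemma 2 (Entropy Bound for Symmetric Algorithms)

We first show that any set $I\subseteq J$ of $R$ arms with distinct classes $k(g_i)$ satisfies

$$
5\sum_{i\in I}\alpha_i\ge sR\log R.\tag{A2}
$$

Let $f_i(y)=1/(g_iy)$ if $g_iy\ge1$, let $f_i(y)=0$ otherwise, and set $f=\sum_{i\in I}f_i$. Since the classes are distinct, the nonzero terms of $f(y)$, in decreasing order, are at most $1,1,\frac12,\frac14,\dots$. Thus $f(y)\le3\cdot\mathbf 1\{g_{\max}y\ge1\}$. Define

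$$
\Xi:=\prod_{i\in I}\frac{1+Rf_i(Y_i)}{1+ef(Y_i)}.
$$

Let $\mathbb Q$ be the law of the history when every arm in $I$ has its mean changed to $u$. By symmetry, the law of $(Y_i)_{i\in I}$ on $\{T<\infty\}$ under $\mathbb Q$ is invariant under permutations of $I$. The denominator of $\Xi$ is also invariant. For fixed $(y_i)$, the average of the numerator over permutations is

$$
\begin{aligned}
\frac1{R!}\sum_\sigma\prod_{i\in I}\big(1+Rf_{\sigma(i)}(y_i)\big)&\le\sum_{B\subseteq I}\frac{R^{|B|}(R-|B|)!}{R!}\prod_{i\in B}f(y_i)\\
&\le\prod_{i\in I}\big(1+ef(y_i)\big).
\end{aligned}\tag{A3}
$$

The first step bounds a sum over injections $B\to I$ by the sum over all maps. The second uses $\prod_{a=0}^{b-1}(1-a/R)\ge b!/b^b\ge e^{-b}$ for $1\le b\le R$.

It follows that $\mathbb E_{\mathbb Q}[\Xi\mathbf 1\{T<\infty\}]\le1$. If $\Lambda$ is the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the stopped history, then $\mathbb E[\Xi/\Lambda]\le1$, and Jensen's inequality gives

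$$
\mathbb E[\log\Xi]\le\mathbb E[\log\Lambda]=\sum_{i\in I}N_i\mathrm{KL}(p_i,u)\le\sum_{i\in I}\alpha_i.
$$

On the other hand,

$$
\log(1+Rf_i(Y_i))\ge(\log R-g_iY_i)\mathbf 1\{g_iY_i\ge1\},\qquad\log(1+ef(Y_i))\le3\cdot\mathbf 1\{g_{\max}Y_i\ge1\}.
$$

By (17), we obtain $\mathbb E[\log\Xi]\ge sR\log R-4\sum_{i\in I}\alpha_i$, which proves (A2).

Now compute $H_k$ and $H$ from $(g_j)_{j\in J}$, and choose an arm with the smallest $\alpha_j$ from each nonempty class. For $a\ge0$, let $R_a$ be the number of classes with $2^{-a-1}<H_k/H\le2^{-a}$. Applying (A2) to the chosen arms of these classes, separately for each $a$, gives

$$
\sum_{j\in J}\frac{\alpha_j}{g_j^2}\ge\frac{sH}{10}\sum_a2^{-a}R_a\log R_a.\tag{A4}
$$

The left side is also at least $sH$, because $\alpha_j\ge s$. Finally,

$$
\frac{\mathcal E((g_j)_{j\in J})}H\le\sum_a2^{-a}R_a(a+2)\le4+\sum_aa2^{-a/2}+3\sum_a2^{-a}R_a\log R_a,
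$$

since $\sum_a2^{-a}R_a\le2$, and $a\le3\log R_a$ whenever $R_a\ge2^{a/2}$. Combining these bounds proves the lemma. □

## Appendix C. Proof of Proposition 1 (Lower Bound on the Search Cost)

Call an arm *good* if its mean is at least $x$, and define

$$
v:=\theta(1-\theta),\qquad t_0:=\Big\lceil\frac v{(x-\theta)^2}+\frac1{x-\theta}\Big\rceil\le2\tau(x,\theta),
$$

where the inequality follows from (15). Extend the algorithm so that it pulls $\hat l$ a further $t_0$ times after choosing it. It remains symmetric. In this appendix, $T_j$ and $N_j$ refer to the extended algorithm, and $n':=\sum_jN_j=n+t_0$. We seek a good arm $m$ with $F(m,\theta)\lesssim n'$.

We first show that if $i$ is good, $j\ne i$, and $p_j\le p_i$, then

$$
\pi_i\le4\big(p_i-(p_j\wedge\theta)\big)N_j.\tag{A5}
$$

Generate the reward of an arm $l$ pulled in round $t$ as $\mathbf 1\{U_t\le p_l\}$, with independent uniform variables $U_t$. Call the round *marked* if $l\in\{i,j\}$ and $U_t\in(p_j\wedge\theta,p_i]$. This interval has length $g\ge x-\theta\ge1/t_0$.

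Swapping $p_i$ and $p_j$ changes no reward before the first marked round. By symmetry, that round is therefore as likely to be on $j$ as on $i$. Hence a mark occurs with probability at most $2gN_j$. The final $t_0$ pulls show that this probability is at least $(1-e^{-1})\pi_i$, and (A5) follows.

At least one of the following two cases holds.

**Case 1: The good arms with $p_i>\theta+v/2$ have total output probability at least $1/100$.**

Let these arms be $1,\dots,m$. Set $y=p_m$, $\tilde m=(p_1+\dots+p_m)/y\ge m$, and $g_j=y-(p_j\wedge\theta)$. We have $g_j\ge y-\theta$ and $y(1-y)\le v+y-\theta\le3(y-\theta)$, so (E1) gives

$$
F(m,\theta)\le\frac{10}{\tilde m}\sum_{j=1}^M\frac1{g_j}.\tag{A6}
$$

For $i\le m<j$,

$$
\frac{p_i-(p_j\wedge\theta)}{g_j}\le\frac{p_i-\theta}{y-\theta}\le\frac{5p_i}y.
$$

For $\theta\le\frac12$, the last step holds because $y-\theta>\theta/4$. For $\theta>\frac12$, it holds because $p_i-\theta\le2v<4(y-\theta)$.

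Summing (A5) over $i\le m$ now gives $\frac1{100}\le20\tilde mg_jN_j$ for every $j>m$. For $j\le m$, we have $1/g_j\le t_0$. Substituting into (A6) yields $F(m,\theta)\lesssim n'$.

**Case 2: The set $\mathcal G$ of good arms with $p_i\le\theta+v/2$ has total output probability at least $1/100$.**

Let $K\ge1$ be the largest integer with $x-\theta\le2^{-K}v$, and let $W=\{j:|p_j-\theta|\le v/2\}$. For $j\in W$, define

$$
k_j:=\max\{k\le K:|p_j-\theta|\le2^{-k}v\}.
$$

Each $i\in\mathcal G$ satisfies $2^{-k_i-1}v<p_i-\theta\le2^{-k_i}v$. We will repeatedly use the fact that $z(1-z)\in[v/2,3v/2]$ when $|z-\theta|\le v/2$. Define

$$
Z_j(t):=\sum_{s=1}^t\big(X_j^{(s)}-\theta\big),\qquad Y_j:=\max_{0\le t\le T_j}\max\big\{\sqrt{vt},\,|Z_j(t)|\big\}.
$$

Fix an arm $o$ with mean $x$, and let $s_k=\mathbb P[Y_o\ge2^k]$ for $1\le k\le K$. This sequence is nonincreasing.

**(i) Comparing the arms near $\theta$.** We claim that

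$$
\mathbb P[Y_j\ge2^k]\asymp s_k\qquad\text{for }j\in W\text{ and }1\le k\le k_j.\tag{A7}
$$

Take distinct $i,j\in W$ with $k_i,k_j\ge k$. Let $A_i$ be the event that the running maximum defining $Y_i$ reaches $2^k$ at a time when that of $Y_j$ has not yet done so. Define $A_j$ likewise. At that time, each of the two arms has $t\le4^k/v+1$ pulls and $|Z(t)|\le2^k+1$.

For $|q-\theta|\le2^{-k}v$, the log-likelihood ratio of mean $q$ to mean $\theta$ on such a reward sequence is

$$
Z(t)\log\frac{q(1-\theta)}{\theta(1-q)}-t\,\mathrm{KL}(\theta,q).
$$

The logarithm has absolute value at most $2\cdot2^{-k}$, and $\mathrm{KL}(\theta,q)\le2\cdot4^{-k}v$ by (15). Thus the whole expression has absolute value at most $6$. Swapping $p_i$ and $p_j$ involves four such ratios, so symmetry gives $\mathbb P[A_i]\le e^{24}\mathbb P[A_j]$. Therefore

$$
\mathbb P[Y_i\ge2^k]\le\mathbb P[A_i]+\mathbb P[A_j]\le(1+e^{24})\,\mathbb P[Y_j\ge2^k].
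$$

Since $k_o=K$, taking either of the two arms to be $o$ proves (A7).

**(ii) Relating $Y_j$ to the number of pulls.** For $j\in W$, let $\psi(z)=\min\{z^2,2^{k_j}z\}$ and

$$
Z_j^*=\max_{t\le T_j}\Big|\sum_{s\le t}\big(X_j^{(s)}-p_j\big)\Big|.
$$

Doob's inequality, applied to this martingale along the rounds of the algorithm, gives $\mathbb E[(Z_j^*)^2]\le4p_j(1-p_j)N_j\le6vN_j$. Moreover, $Y_j\le\sqrt{vT_j}+Z_j^*+2^{-k_j}vT_j$. Since $\psi$ is increasing and $\psi(3z)\le9\psi(z)$, we obtain

$$
\mathbb E[\psi(Y_j)]\le72\,vN_j.\tag{A8}
$$

As $\sum_{k=1}^{k_j}4^k\mathbf 1\{z\ge2^k\}\le\frac43\psi(z)$, it follows from (A7) and (A8) that

$$
\sum_{k=1}^{k_j}4^ks_k\lesssim vN_j.\tag{A9}
$$

Next, for integers $b\ge0$, let

$$
W_b:=\{j\in W:2^{-b-1}<s_{k_j}\le2^{-b}\},\qquad\mathcal E^{(b)}:=\mathcal E\big((2^{-k_j})_{j\in W_b}\big).
$$

Apply Lemma 2 to each nonempty $W_b$, with $u=\theta$, $g_j=2^{-k_j}$, and $\alpha_j=C4^{-k_j}vN_j$ for a large universal $C$. By (A7), we may take $s\asymp2^{-b}$. The first two bounds in (17) follow from (15) and (A8). For the third, (A7) and the definition of $W_b$ give

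$$
\mathbb P[g_{\max}Y_j\ge1]\asymp2^{-b}\asymp\mathbb P[g_jY_j\ge1]\le4^{-k_j}\mathbb E[\psi(Y_j)].
$$

The sets $W_b$ are disjoint, so summing the conclusions of Lemma 2 gives

$$
\sum_b2^{-b}\mathcal E^{(b)}\lesssim vn'.\tag{A10}
$$

**(iii) Candidates for $m$.** Let $\beta_r=\max\{\pi_i:i\in\mathcal G,\ k_i\ge r\}$ for $1\le r\le K$, let $\beta_{K+1}=0$, and set $d_r=\beta_r-\beta_{r+1}\ge0$. The output arm receives at least $t_0\ge4^K/v$ pulls, so $Y_{\hat l}\ge2^K$. By (A7),

$$
\beta_r\lesssim s_r.\tag{A11}
$$

From now on, $r$ ranges only over indices with $d_r>0$. For each such $r$, we have $s_r>0$, and some $i\in\mathcal G$ has $k_i=r$. Let $m_r$ be the number of good arms with $p_i-\theta>2^{-r-1}v$. Then $y=p_{m_r}$ satisfies $y\ge x$ and $2^{-r-1}v<y-\theta\le2^{-r}v$. Each $i\in\mathcal G$ is counted in $m_r$ whenever $r\ge k_i$, so

$$
\sum_rd_rm_r\ge\sum_{i\in\mathcal G}\beta_{k_i}\ge\frac1{100}.\tag{A12}
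$$

Define

$$
D:=\sum_{j:\,p_j<\theta-v/2}\frac1{\theta-p_j},\qquad\mathcal E_r:=\mathcal E\big((2^{-(k_j\wedge r)})_{j\in W}\big).
$$

We claim that

$$
F(m_r,\theta)\le\frac{G\big((p_j\wedge\theta)_j,\,y\big)}{m_r}\lesssim t_0+\frac{D+\mathcal E_r/v}{m_r}.\tag{A13}
$$

Write $g_j=y-(p_j\wedge\theta)$, and recall that $y(1-y)\le3v/2$. By (E3), it suffices to bound $G$ separately on three lists:

- For $j\le m_r$, every gap equals $y-\theta\ge x-\theta$. These arms contribute $O(m_rt_0)$.
- For $j>m_r$ with $j\notin W$, we have $p_j<\theta-v/2$, since $p_j\le y\le\theta+v/2$. By (E1), these arms contribute $O(D)$.
- For $j>m_r$ with $j\in W$, we have $2^{-(k_j\wedge r)-1}v\le g_j\le v$. The lower bound follows from $g_j\ge y-\theta$ if $k_j\ge r$. If $k_j<r$, it holds because $|p_j-\theta|>2^{-k_j-1}v\ge y-\theta$ forces $p_j<\theta$. By $1/g_j\le v/g_j^2$ and (E2), these arms contribute $O(\mathcal E_r/v)$.

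**(iv) Averaging over the candidates.** If $i\in\mathcal G$ and $p_j<\theta-v/2$, then $p_i-p_j\le2(\theta-p_j)$. Hence (A5) gives

$$
\sum_rd_rD=\beta_1D\le8n'.\tag{A14}
$$

Define $b_r$ by $2^{-b_r-1}<s_r\le2^{-b_r}$. Every $j\in W$ with $k_j\le r$ belongs to some $W_b$ with $b\le b_r$. Apply (E3) with weight $2^{b-b_r-2}$ for those in $W_b$, and weight $\frac12$ for the arms with $k_j>r$. This gives

$$
\mathcal E_r\le\sum_{b\le b_r}(b_r-b+3)\,\mathcal E^{(b)}+2\cdot4^r\,|\{j\in W:k_j>r\}|.
$$

By (A11), we have $d_r\lesssim s_r$ and $\sum_{r:b_r=a}d_r\lesssim2^{-a}$ for every $a$. Consequently,

$$
\sum_rd_r\mathcal E_r\lesssim\sum_b\mathcal E^{(b)}\sum_{a\ge b}2^{-a}(a-b+3)+\sum_{j\in W}\sum_{r<k_j}4^rs_r\lesssim vn',\tag{A15}
$$

where the last step uses (A10) and (A9).

By (A12), (A14), and (A15), some $r$ satisfies $(D+\mathcal E_r/v)/m_r\lesssim n'$. For this $r$, (A13) gives $F(m_r,\theta)\lesssim n'$. □

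## Appendix D. Proof of Proposition 2 (Matching Algorithms)

We use Wald's one-sided sequential probability ratio test [14]. For $p\ne q$ with $q\in(0,1)$, and for $\ell\ge1$, let $\zeta(p,q,\ell)$ be the first time at which the log-likelihood ratio of mean $p$ to mean $q$ reaches $\ell$.

If the true mean is $q$, or lies on the side of $q$ away from $p$, then the likelihood ratio is a nonnegative supermartingale. By Ville's inequality, the test then stops with probability at most $e^{-\ell}$. If the true mean is $p$, then Wald's identity, with the overshoot bounded by (16), gives

$$
\mathbb E[\zeta(p,q,\ell)]\le\frac{2\ell}{\mathrm{KL}(p,q)}+\frac1{|p-q|}.\tag{A16}
$$

By monotone coupling, (A16) also holds for means on the side of $p$ away from $q$.

**Lemma A1.** *Let $u\in(0,1)$ and $\ell\ge1$, and let $\mathbf q$ be a list in $[0,u)$. There is a stopping time $\zeta$ for a single reward sequence that is finite with probability at most $e^{-\ell}$ under every mean in $[u,1]$, and that satisfies*

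$$
\sum_j\mathbb E_{q_j}[\zeta]\lesssim G(\mathbf q,u)+\sum_j\frac\ell{\mathrm{KL}(q_j,u)}\lesssim\ell\,G(\mathbf q,u).\tag{A17}
$$

**Proof.** Let $g_j=u-q_j$ and $w_k=H_k/H$. Also let $w_k'=2^{k-1}(1-u)\mathbf 1\{2^{-k}>1-u\}$, so that $\sum_kw_k'\le1$. For each nonempty class $k$, let $\bar q_k$ be the largest $q_j$ with $k(g_j)=k$. Set

$$
\zeta:=\min_k\zeta\Big(\bar q_k,\,u,\,\ell+\log\frac2{w_k+w_k'}\Big).
$$

The probability bound follows from a union bound. If $k=k(g_j)$, then $u-\bar q_k\ge g_j/2$, so (16) and (A16) give

$$
\mathbb E_{q_j}[\zeta]\lesssim\frac{\ell+\log\frac2{w_k+w_k'}}{\mathrm{KL}(q_j,u)}+\frac1{g_j}.
$$

If $g_j\le1-u$, we drop $w_k'$ and use $1/\mathrm{KL}(q_j,u)\le4u(1-u)/g_j^2$, which follows from (15). If $g_j>1-u$, we drop $w_k$ and use (16) to obtain

$$
\log\frac2{w_k'}\le\log\frac{8(1-q_j)}{1-u}\le4+\frac{\mathrm{KL}(q_j,u)}{g_j}.
$$

Summing over $j$ proves the first inequality in (A17). The second holds because (15) gives $1/\mathrm{KL}(q_j,u)\le2(u(1-u)+g_j)/g_j^2$. □

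**Lemma A2.** *Let $0<\theta<y=p_m$ and $y'=(y+\theta)/2$. There is a procedure that always uses $O(F(m,\theta))$ pulls and that, on every relabeling of $\mathbf p$, returns an arm of mean at least $y'$ with probability at least $0.8$.*

**Proof.** Write $F=F(m,\theta)$, $g_j=y-(p_j\wedge\theta)$, and $G_0=G((p_j\wedge\theta)_j,y)$. Since $G_0\ge M/y$,

$$
F\ge\frac M{p_1+\dots+p_m}\ge1.\tag{A18}
$$

Let $\mu(z)=\sum_{j:p_j\ge z}p_j$ and $y_i=y'+2^{-i-2}(y-\theta)$. As $\mu(y_0)>0$ and $\mu$ is bounded, there is a first $i\ge0$ with $\mu(y_{i+1})\le4\mu(y_i)$. For this $i$, we have $\mu(y_i)\ge4^i(p_1+\dots+p_m)$.

Call arm $j$ *low* if $p_j<y_{i+1}$, and let $\mathbf q$ list the low means. Every low arm satisfies $y_i-p_j\ge2^{-i-3}g_j$. In addition, $y_i(1-y_i)\le y(1-y)+(y-\theta)$ and $\min_jg_j\ge y-\theta$. Thus (E2) and (E1) give $G(\mathbf q,y_i)\lesssim4^iG_0$. Let $\zeta$ be the test of Lemma A1 for $\mathbf q$, $u=y_i$, and $\ell=\log4$.

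For an integer $B$ chosen below, repeat the following attempt independently. Draw an arm uniformly and pull it once. If the reward is $1$, run $\zeta$ on fresh rewards from that arm for at most $B$ pulls, and return the arm if $\zeta>B$.

An attempt returns an arm with probability at least $3\mu(y_i)/(4M)$. By Wald's identity, the expected numbers of pulls until a return are bounded as follows:

- The initial pulls number at most $\frac{4M}{3\mu(y_i)}\le\frac43F$, by (A18).
- The test pulls on low arms number at most $\frac4{3\mu(y_i)}\sum_{j\text{ low}}p_j\mathbb E_{p_j}[\zeta]\le C_1F$ for a universal $C_1$, by (A17) and $p_j\le y$.
- The other test pulls number at most $\frac{4\mu(y_{i+1})}{3\mu(y_i)}B\le6B$.

Take $B=\lceil10C_1F\rceil$. Returning a low arm requires $B$ test pulls on it, so this has probability at most $0.1$. Finally, cut the procedure off at ten times the sum of the three bounds, returning an arbitrary arm in that case. By Markov's inequality, this loses a further probability of at most $0.1$. □

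We now prove that $\overline V\lesssim\overline\Psi$. Fix an entry of the optimization in (12) with finite value $\Phi$, and note that $\Phi\ge1$. Put $\theta=0$ for the entry $\overline S(\varepsilon)$, and let $u=\theta+\varepsilon$. Trial $i=1,2,\dots$ uses $\ell_i=L+(i+2)\log2\le4iL$, a large universal constant $C$, and fresh rewards in each of the following stages:

1. If $\theta>0$, obtain an arm $a$ from Lemma A2. Otherwise, let $a$ be any arm.
2. If $u<1$, run the test of Lemma A1 for $(p_2,\dots,p_M)$, $u$, and $\ell_i$ on every arm. An arm is eliminated when its test stops. Pull the surviving arms cyclically until none remain or $\lceil Ci\Phi\rceil$ pulls have been made. Abort if two or more survive. If exactly one survives, replace $a$ by that arm.
3. If $\theta=0$, output $a$. Otherwise, run $\zeta(y',\theta,\ell_i)$ on $a$ for at most $\lceil Ci\Phi\rceil$ pulls. Output $a$ if this test stops, and abort if it does not.

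*Correctness.* Take any instance, and fix one of its best arms. Except with probability $2e^{-\ell_i}$, this arm is not eliminated if its mean is at least $u$, and the test in stage 3 does not stop on an arm of mean at most $\theta$.

Assume both of these hold. If $u<1$ and the best mean is at least $u$, then any output is that best arm. Otherwise, when $\theta>0$, the best mean is at most $u$ and any output has mean above $u-\varepsilon$. In the remaining case, $\theta=0$ and the best mean is below $\varepsilon$, so every arm is $\varepsilon$-optimal. Hence the total error probability of all trials is at most $\sum_i2e^{-\ell_i}=\delta/2$.

*Cost.* Trial $i$ always uses $O(i\Phi)$ pulls. On a relabeling of $\mathbf p$, let $\zeta_l$ be the stopping time in stage 2 for the arm of rank $l$. All arms of rank $l\ge2$ are eliminated within $2\sum_{l\ge2}\zeta_l$ pulls, and this has expectation $O(i\overline S(u))$ by (A17). If they are all eliminated, any survivor is a best arm. When $\theta>0$ and $a$ has mean at least $y'$, the test in stage 3 has expected length $O(i\tau(p_m,\theta))$, by (16) and (A16). For large enough $C$, Markov's inequality and Lemma A2 show that a trial aborts with probability at most $\frac12$.

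To guarantee termination on other instances, use a fallback that pulls each arm $\lceil2\varepsilon^{-2}\log(4M/\delta)\rceil$ times and outputs an empirically best arm. By Hoeffding's inequality, it errs with probability at most $\delta/2$. If its cost is $n_0$, run it once $\lceil\log_2n_0\rceil$ trials have aborted. The resulting algorithm is $(\varepsilon,\delta)$-PAC, and its expected cost on every relabeling of $\mathbf p$ is $O(\sum_ii2^{-i}\Phi)+1=O(\Phi)$.

To prove $V\lesssim\Psi$, fix an entry of (11) and use the same algorithm with two changes. In stage 1, take $a=1$ and $y=p_1$ without searching. In stage 2, test each arm $l\ge2$ with $\zeta(p_l,u,\ell_i)$, and let arm 1 survive without being pulled. The correctness argument is unchanged, and (A16) replaces $\overline S$ by $S$ in the cost. □

## Appendix E. Differences in Analysis Techniques

The proof relates to earlier arguments as follows:

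- Raising one arm above the best mean is the basis of [2–4], and lowering the recommended arm at the same time appears in [5,6]. Lemma 3 lowers all likely outputs together, by an amount determined by the algorithm's own cost. It also chooses between a coupling bound and a divergence bound, which produces the two terms of $\tau$. Inverse-gap terms appear in the variance-dependent bounds of [16] as well.

- The idea that an arm's pull count reveals its gap class comes from [8–10], and choosing the cheapest arm in each class appears in [10]. The proofs in [9,10] change at most two means and pack disjoint events of constant probability. Lemma 2 instead gives many arms a common mean and uses (A3). Its conclusion is linear in $s$, which is needed when most arms are rarely examined.

- Symmetrization and swapping two arms are used in [11–13], and $F$ resembles the search term of [12]. Compared with that term, $F$ includes an entropy and weights the good arms by their means. The statistic $Y_j$ makes the swap in (A7) cost only a constant factor, even for rare events. The bounds (A9) and (A10) then control all scales together, so no logarithmic factor is lost.

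- The structure of the algorithm in Appendix D follows the instance-wise algorithm of [9]: a tuned threshold, entropy-weighted tests run cyclically, a confirmation, and repeated trials with a fallback. Searching by testing randomly drawn arms is also established [11,15]. The additions here are the weights $w'$ in Lemma A1, and the initial pull and choice of level in Lemma A2.
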